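# Size Thresholds in Uniform Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A meta-learner turns a description of a class of recursive functions into a learner for that class. We fix a class $U$ and an identification criterion, and ask at which size the subclasses of $U$ can first cease to be uniformly learnable. Size is measured by an ordinal counter. For explanatory criteria the only such threshold is 1, or 2 if hypothesis spaces may be chosen freely. For behaviourally correct identification with $a$ anomalies, the thresholds are exactly 1 and the limit ordinals that are sums of at most $a+1$ powers of $\omega$. More precisely, reaching a limit ordinal with $m\ge2$ terms costs exactly $\lfloor a/(m-1)\rfloor$ additional anomalies in the worst case, while no number of anomalies pays for a power of $\omega$.

# 1 Introduction

In Gold's model [Go67], a strategy reads the values of a recursive function and must converge to a program for it. A behaviourally correct strategy [Ba74] may keep changing its program, provided that almost all of its programs are correct. Case and Smith [CS83] also allow each of these programs a fixed number of errors, called anomalies.

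Uniform learning, studied by Jantke [Ja79] and developed by Zilles, asks for such strategies to be computed from descriptions of the target classes. A description is a program for a numbering, and it stands for the total functions in that numbering, its *recursive core*. Zilles [Zi01a, Zi01b] showed that finite cores already separate the usual identification criteria, and observed that one or two functions per core are often enough. Her later work treats unions of description sets [Zi02], complete problems [Zi03] and further separations [Zi04].

These separations suggest that the difficulty of a class is already present in its very small subclasses. We test this by holding the criterion fixed and varying the size. *If all small subclasses of $U$ are uniformly learnable, must the larger ones be? At which sizes can learnability break down for the first time?* To our knowledge this question has not been studied.

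For explanatory criteria, a short self-reference argument shows that singletons decide everything. For behaviourally correct learning they decide every fixed finite size, and the finite subclasses taken together decide the whole class. Yet there is a gap between "bounded" and "finite". We construct a recursive core that cannot be learned with any fixed number of anomalies, although for every $k$ its subclasses of size at most $k$ are uniformly learnable without anomalies.

Our main result, Theorem 1, determines the structure of this gap when sizes are bounded by ordinals. The answer depends on the Cantor normal form of the bound. For instance, learnability with two anomalies can first fail at $\omega\cdot3$, but learnability with one anomaly cannot.

Several of our tools have known origins. Ordinal counters were introduced into inductive inference by Freivalds and Smith [FS93] for counting mind changes; in [CCJ09] they count corrections within a hypothesis. Another hierarchy that grows exactly at the powers of $\omega$ occurs in degree theory [DG20]. Our upper bounds refine amalgamation [CS83] and voting [Pi89], and trade-offs between anomalies and the number of behaviourally correct learners go back to Daley [Da83]. Our lower bound nests several copies of the diagonalization for the anomaly hierarchy in [CS83]. Self-referential descriptions are used throughout [Zi01a].

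Sections 2 and 3 contain the definitions and the easy cases. Section 4 proves the main theorem, and Section 5 treats freely chosen hypothesis spaces.

# 2 Preliminaries

## 2.1 Notation

We write $\mathcal P$ and $\mathcal R$ for the partial and the total recursive functions. Finite strings are identified with their codes, $f[n]=(f(0),\dots,f(n))$, and $\subseteq$ between strings means "is a prefix of". Let $\tau$ be an acceptable numbering of the unary partial recursive functions and $(\varphi^b)_{b\in\mathbb N}$ one of the binary ones. The recursive core of the description $b$ is
$$\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R .$$

The oracle $K'$ is the jump of the halting problem. It decides $\Sigma_2$ and $\Pi_2$ statements, and the sets r.e. in $K'$ are the $\Sigma_3$ sets. We use the $\Sigma_3$-completeness of cofiniteness [So87]: for every $\Sigma_3$ predicate $A$ there are uniformly r.e. sets $Z(x)$ such that $Z(x)$ is cofinite iff $A(x)$.

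Fix any recursive well-ordering, of type $\lambda\ge2$. *All ordinals considered are below $\omega^\lambda$.* Each nonzero one has a unique normal form
$$\beta=\omega^{\gamma_{m-1}}+\dots+\omega^{\gamma_0},\qquad \lambda>\gamma_{m-1}\ge\dots\ge\gamma_0,$$
and is coded by its sequence of exponents. We call $m$ the *length* of $\beta$; thus $\omega\cdot3$ has length 3. The ordinal $\beta$ is a limit iff $\gamma_0\ge1$. For $j<m$ put
$$\beta_j=\omega^{\gamma_{m-1}}+\dots+\omega^{\gamma_{j+1}},\qquad \Lambda_j=\{\xi\mid\beta_j\le\xi<\beta_j+\omega^{\gamma_j}\},$$
where $\beta_{m-1}=0$. The *blocks* $\Lambda_0,\dots,\Lambda_{m-1}$ partition the ordinals below $\beta$, from top to bottom.

The natural sum $\oplus$ merges the terms of two normal forms. It is computable and strictly increasing in each argument, and the ordinals below any $\omega^\gamma$ are closed under it.

## 2.2 Inductive Inference Criteria

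**Definition 1** Let $V\subseteq\mathcal R$, let $\psi$ be a partial recursive numbering, and let $M\in\mathcal P$ be defined on all initial segments of members of $V$.

1. $V\in\mathrm{EX}_\psi(M)$ if for each $f\in V$ the hypotheses $M(f[n])$ converge to a $\psi$-number of $f$.
2. $V\in\mathrm{BC}^a_\psi(M)$ if for each $f\in V$ and almost all $n$, the function $\psi_{M(f[n])}$ is undefined or different from $f$ on at most $a$ arguments. We write BC for $\mathrm{BC}^0$.

The refinements of EX considered in [Zi01a] add a demand on $h=\psi_{M(f[n])}$, for all $f\in V$ and all $n$:

- CONS: $h$ extends $f[n]$.
- CONF: no defined value of $h$ contradicts $f[n]$.
- TOTAL: $h\in\mathcal R$.
- CP: $h\in V$.
- CEX: $h$ is not a proper subfunction of $f$.

Under $\mathrm{EX}_k$ the strategy may begin with outputs "?" and may then change its hypothesis at most $k$ times. Let $\mathcal E$ consist of EX and all these refinements.

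# 3 Uniform Learning of Subclasses

## 3.1 Definitions

For a binary $S\in\mathcal P$ let $S_b=\lambda x.S(b,x)$. We shorten the notation of [Zi01a] as follows.

**Definition 2** Let $B\subseteq\mathbb N$ and let $I$ be a criterion. Then $B\in\mathrm{suit}_\tau(I)$ if some $S\in\mathcal P$ satisfies $\mathcal R_b\in I_\tau(S_b)$ for all $b\in B$. We write $B\in\mathrm{suit}(I)$ if this holds with $\tau$ replaced by a numbering that may depend arbitrarily on $b$.

Fix a computable map assigning to each $i\in\mathbb N$ an ordinal, its *label*, such that every ordinal is assigned infinitely often. The *list* of $b$ is the sequence of the total functions $\varphi^b_i$ in increasing order of $i$, each carrying the label of $i$.

**Definition 3** A description is *$\alpha$-bounded* if the labels in its list are below $\alpha$ and strictly decreasing. For $U\subseteq\mathcal R$ let
$$\begin{aligned}
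D_\infty(U)&=\{b\mid\mathcal R_b\subseteq U\},\\
D_*(U)&=\{b\in D_\infty(U)\mid\mathcal R_b\text{ is finite}\},\\
D_\alpha(U)&=\{b\in D_\infty(U)\mid b\text{ is }\alpha\text{-bounded}\}.
\end{aligned}$$
The *$I$-threshold* of $U$ is the least ordinal $\alpha$ with $D_\alpha(U)\notin\mathrm{suit}_\tau(I)$, if there is one.

The sets $D_\alpha(U)$ increase with $\alpha$ and are contained in $D_*(U)$. In an $\omega$-bounded description, the first total function announces a bound on the number of further ones. With $\omega\cdot2$ this announcement may be revised once.

## 3.2 Basic Results

A *listing procedure* is an algorithm with oracle $K'$ that outputs a finite or infinite sequence of total functions, given by $\tau$-numbers, together with labels. The list of $b$ is produced by such a procedure, uniformly in $b$. The converse also holds.

**Lemma 1** *From a listing procedure one can compute a description whose list is the output of the procedure.*

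*Proof.* The statement "the $k$-th output is $(e,\xi)$" is $\Sigma_3$, say $\exists y\,\forall z\,\exists s\,R$. Let $Q(k,e,\xi,w)$ say that $w$ codes the least suitable $y$ and, for each $y'<y$, the least $z$ refuting $y'$. Then $Q$ is $\Pi_2$. It holds for exactly one $w$ if the statement is true, and for none otherwise.

Call a nonempty sequence $((e_1,\xi_1,w_1),\dots,(e_k,\xi_k,w_k))$ *true* if $Q(j,e_j,\xi_j,w_j)$ holds for all $j\le k$. Enumerate all nonempty sequences, prefixes first, and give each the next index $i$ whose label is its last $\xi_k$. To compute $\varphi^b_i(x)$, verify the first $x$ instances of the $\Pi_2$ statement that the sequence is true, and then compute $\tau_{e_k}(x)$. Unused indices receive the empty function.

Exactly the true sequences give total functions. There is one for each output of the procedure, and they extend one another. Hence their indices occur in the right order. □

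The conversion is defined on all programs. By the recursion theorem we may therefore define a total recursive function $c$ by giving, for each $z$, a listing procedure for $c(z)$ that uses a program for $c$.

Lemma 1 also shows that the choice of the labelling is immaterial. For finite $k$, it converts any description of a core with at most $k$ elements into a $k$-bounded description of that core, because $K'$ can remove repetitions. So $D_k(U)$ is learnable iff the set of all descriptions of subclasses of $U$ with at most $k$ elements is.

**Proposition 1** *Let $I\in\mathcal E$. If $D_1(U)\in\mathrm{suit}_\tau(I)$, then $D_\infty(U)\in\mathrm{suit}_\tau(I)$.*

*Proof.* Given programs for $M\in\mathcal P$ and $f\in\mathcal R$, the oracle $K'$ decides whether $\{f\}\in I_\tau(M)$. It first checks that $M$ is defined along $f$ and converges. If so, it finds the hypotheses up to the point of convergence, and finitely many $\Pi_2$ questions about them settle the matter.

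Let $S$ learn $D_1(U)$. The procedure for $c(b)$ searches the list of $b$ for an $f$ with $\{f\}\notin I_\tau(S_{c(b)})$. If it finds one, it lists it with label 0 and stops. For $b\in D_\infty(U)$ we have $c(b)\in D_1(U)$, so the search cannot succeed. Thus $\{f\}\in I_\tau(S_{c(b)})$ for all $f\in\mathcal R_b$, which implies $\mathcal R_b\in I_\tau(S_{c(b)})$. □

For $\mathrm{BC}^a$ we may assume that meta-strategies are total: replace a hypothesis by a program that first computes it and then runs it. Success on a given recursive function is now a $\Sigma_3$ statement. So $K'$ can wait for a success, but the search for a failure is no longer available.

**Proposition 2** *If $D_*(U)\in\mathrm{suit}_\tau(\mathrm{BC}^a)$, then $D_\infty(U)\in\mathrm{suit}_\tau(\mathrm{BC}^a)$.*

*Proof.* Let $S$ learn $D_*(U)$ and let $b\in D_\infty(U)$. The procedure for $c(b)$ copies the list of $b$. After listing a function $f$, it waits for confirmation that $S_{c(b)}$ identifies $f$. An endless wait would give $c(b)\in D_*(U)$ and $f\in\mathcal R_{c(b)}$, so the confirmation would arrive after all. Hence $S_{c(b)}$ identifies all of $\mathcal R_b$. □

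If $U$ is itself a recursive core, the conclusion of either proposition makes $U$ identifiable in the ordinary sense.

# 4 Thresholds: Acceptable Hypothesis Spaces

Call $U$ *$\mathrm{BC}^a$-learnable below $\beta$* if $D_\alpha(U)\in\mathrm{suit}_\tau(\mathrm{BC}^a)$ for every $\alpha<\beta$.

**Theorem 1** *Let $a\in\mathbb N$.*

1. *If $\beta\ge2$ is a successor and $U$ is $\mathrm{BC}^a$-learnable below $\beta$, then $D_\beta(U)\in\mathrm{suit}_\tau(\mathrm{BC}^a)$.*
2. *Let $\beta$ be a limit of length $m\ge2$, and $q=\lfloor a/(m-1)\rfloor$. If $U$ is $\mathrm{BC}^a$-learnable below $\beta$, then $D_\beta(U)\in\mathrm{suit}_\tau(\mathrm{BC}^{a+q})$.*
3. *Let $\beta,m,q$ be as in 2, with $q\ge1$. Some recursive core $U$ is $\mathrm{BC}^a$-learnable below $\beta$ and has $D_\beta(U)\notin\mathrm{suit}_\tau(\mathrm{BC}^{a+q-1})$.*
4. *Let $\beta$ be a power of $\omega$. Some recursive core $U$ is BC-learnable below $\beta$ and has $D_\beta(U)\notin\mathrm{suit}_\tau(\mathrm{BC}^{a'})$ for all $a'\in\mathbb N$.*

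## 4.1 Combining Hypotheses

Fix $a$ and $f\in\mathcal R$. A *convergent error* of a program $p$ is an $x$ such that $\tau_p(x)$ is defined and differs from $f(x)$. Let $\mathrm{seen}_n(p)$ count the convergent errors $x\le n$ whose computations halt within $n$ steps. This number is computable from $p$ and $f[n]$. Let $\mathrm{late}_n(p)\le\infty$ count the convergent errors above $n$.

The *level* of a total strategy $M$ on $f$ is the largest $\ell\le a+1$ such that $M(f[k])$ has at least $\ell$ convergent errors for infinitely many $k$. It can be computed with oracle $K'$. For $d\le a+1$ put
$$N_d(n)=\mathrm{card}\{k\le n\mid \mathrm{seen}_n(M(f[k]))\ge d\}.$$
A *$d$-hypothesis of $M$ at $n$* is a program $p=M(f[k])$ with $k\le n$ and $\mathrm{seen}_n(p)=d$.

**Fact 1** *Let $M$ have level $\ell$ on $f$.*

1. *$N_d$ is nondecreasing, and it is unbounded iff $d\le\ell$.*
2. *Suppose $\ell\le a$. For almost all $n$, every $d$-hypothesis $p$ at $n$ with $d\le a$ satisfies $\mathrm{late}_n(p)=0$ or $d+\mathrm{late}_n(p)\le\ell$.*
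3. *If $M$ $\mathrm{BC}^a$-identifies $f$, then $\ell\le a$, and for almost all $n$ some $\ell$-hypothesis at $n$ computes $f(x)$ for all $x>n$.*

*Proof.* The first claim follows from the definitions. For the second, only finitely many hypotheses have more than $\ell$ convergent errors, and each of them eventually has $\mathrm{late}_n=0$ or $\mathrm{seen}_n>a$. For the third, take a hypothesis with exactly $\ell$ convergent errors that computes a finite variant of $f$. □

An *offer* is a pair $(p,t)$ of a program and a number, its tolerance.

**Lemma 2** *From $f[n]$ and a finite set of offers one can compute a program, their* splice, *with the following property. Suppose that for some $E\in\mathbb N$*

*(i) every offer $(p,t)$ satisfies $\mathrm{late}_n(p)=0$ or $t+\mathrm{late}_n(p)\le E$;*

*(ii) some offer $(p,t)$ has $t\ge E$ and $\tau_p(x)=f(x)$ for all $x>n$.*

*Then the splice is total and differs from $f$ on at most $E$ arguments.*

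*Proof.* The splice $g$ copies $f[n]$ and defines its further values in order. At $x$ it searches for an offer $(p,t)$ such that $\tau_p(x)$ converges, and $\tau_p$ converges to the value of $g$ on all but at most $t$ of the arguments $n+1,\dots,x-1$. It then sets $g(x)=\tau_p(x)$.

Assume that $g$ has at most $E$ errors below $x$. The offer from (ii) qualifies, so the search ends. If the offer found has $\mathrm{late}_n(p)=0$, no error is added. Otherwise $g$ has at most $t+\mathrm{late}_n(p)\le E$ errors up to and including $x$. □

When several strategies $M_j$ are considered, $\ell_j$ and $N_{j,d}$ denote their levels and counts.

## 4.2 Successor Ordinals

**Lemma 3** *From total strategies $M_0,\dots,M_{a+2}$ one can compute a strategy $M$ with the following property. For each $f\in\mathcal R$ there is a two-element set $A(f)$ of indices such that $M$ $\mathrm{BC}^a$-identifies $f$ whenever some $M_j$ with $j\in A(f)$ does. The set $A(f)$ is $K'$-computable from programs for $f$ and the $M_j$.*

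*Proof.* On input $f[n]$ let $Q_{a+1}(n)=\{0,\dots,a+2\}$. For $d=a+1,\dots,1$ obtain $Q_{d-1}(n)$ from $Q_d(n)$ by removing the index $j$ with the largest $N_{j,d}(n)$, breaking ties by index. Thus $Q_d(n)$ has $d+2$ elements. Let $M(f[n])$ be the splice of all offers $(p,d)$ such that $d\le a$ and $p$ is a $d$-hypothesis at $n$ of some $M_j$ with $j\in Q_d(n)$.

Call $d$ *stable* if $Q_d(n)$ converges to a set $Q_d$ whose members all have level at most $d$. Clearly $a+1$ is stable. If $d\ge1$ is stable and at most one member of $Q_d$ has level $d$, then $d-1$ is stable. Indeed, by Fact 1.1 a unique such member is eventually always the one removed. If there is none, all the counts compared converge.

A stable $Q_0$ has two members of level 0. Descending from $a+1$, we therefore reach an $E$ such that $E,\dots,a+1$ are stable and two members of $Q_E$ have level exactly $E$. Let these form $A(f)$. The descent is computable in $K'$.

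Suppose that one of the two identifies $f$. Then $E\le a$, and Fact 1.3 gives condition (ii) of Lemma 2 for large $n$. For condition (i), consider an offer $(p,d)$ at a large $n$. If $d\le E$, it comes from a member of $Q_d(n)\subseteq Q_E$, whose level is at most $E$, and Fact 1.2 applies. If $d>E$, it comes from a strategy of level at most $d$, and Fact 1.2 gives $\mathrm{late}_n(p)=0$. So $M$ identifies $f$ with at most $E$ anomalies. □

*Proof of Theorem 1.1.* Let $\beta=\alpha+1$ with $\alpha\ge1$, let the total meta-strategy $S$ learn $D_\alpha(U)$, and let $b\in D_\beta(U)$. We define descriptions $c(b,j)$ for $j\le a+2$, and apply Lemma 3 to $M_j=S_{c(b,j)}$.

The procedure for $c(b,j)$ waits for the first function $f_0$ in the list of $b$ and computes $j_0=\min A(f_0)$. If $j=j_0$, it lists only $f_0$, with label 0. Otherwise it copies the rest of the list of $b$, whose labels are below $\alpha$.

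All these descriptions lie in $D_\alpha(U)$. So $M_{j_0}$ identifies $f_0$, and every other $M_j$ identifies every later function $f$ of the list. For such an $f$, the set $A(f)$ contains an index other than $j_0$. Hence $M$, which is computed from $b$, identifies $\mathcal R_b$. □

## 4.3 Limit Ordinals: The Upper Bound

**Lemma 4** *Let $m\ge2$ and $q=\lfloor a/(m-1)\rfloor$. From total strategies $M_0,\dots,M_{m-1}$ one can compute a strategy that $\mathrm{BC}^{a+q}$-identifies every $f$ such that all $M_j$ have level at most $a$ on $f$ and at least $m-1$ of them $\mathrm{BC}^a$-identify $f$.*

*Proof.* On input $f[n]$, and for each $\theta\le n$, put
$$d_j^\theta=\max\bigl(\{0\}\cup\{d\le a\mid N_{j,d}(n)\ge\theta\}\bigr),\qquad t^\theta=\Bigl\lfloor\frac1{m-1}\sum_{j<m}d^\theta_j\Bigr\rfloor .$$
For every set $J$ of $m-1$ indices and every choice of $d_j^\theta$-hypotheses $p_j$ of $M_j$ at $n$ for $j\in J$, form an offer $(p,t^\theta)$. Here $\tau_p(x)=y$ iff $\tau_{p_j}(x)=y$ for all $j\in J$. Output the splice of all these offers.

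Let $f$ be as stated, and put
$$E=\Bigl\lfloor\frac1{m-1}\sum_{j<m}\ell_j\Bigr\rfloor\le a+q .$$
Choose $\theta^*$ above all values of those $N_{j,d}$ that are bounded. For large $n$ we have $d_j^{\theta^*}=\ell_j$ for every $j$, so $t^{\theta^*}=E$. Fact 1.3, applied to $m-1$ successful strategies, gives condition (ii) of Lemma 2.

For condition (i), let an offer at a large $n$ have $z=\mathrm{late}_n(p)>0$. Every convergent error of $p$ is one of each $p_j$. So Fact 1.2 gives $d^\theta_j+z\le\ell_j$ for all $j\in J$. Since $d_j^\theta$ is nonincreasing in $\theta$, this forces $\theta>\theta^*$. Hence $d^\theta_j\le\ell_j$ holds for the omitted index too. Summing yields
$$\sum_j d_j^\theta+(m-1)z\le\sum_j\ell_j ,$$
and therefore $t^\theta+z\le E$. □

*Proof of Theorem 1.2.* The ordinal $\beta_0$, which is $\beta$ without its last term, is a limit below $\beta$. Let the total meta-strategy $S$ learn $D_{\beta_0}(U)$.

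For $\xi<\beta$ outside $\Lambda_j$, define $\xi^{(j)}$ by closing the gap left by $\Lambda_j$. That is, $\xi^{(j)}=\xi$ if $\xi<\beta_j$, and $\xi^{(j)}=\beta_j+\zeta$ if $\xi=\beta_j+\omega^{\gamma_j}+\zeta$. As $\gamma_0$ is the smallest exponent, $\xi^{(j)}<\beta_0$. Thus $\xi\mapsto1+\xi^{(j)}$ is a computable, strictly increasing map into the nonzero ordinals below $\beta_0$.

Let $b\in D_\beta(U)$. For $j<m$ we define $c(b,j)$ and put $M_j=S_{c(b,j)}$. The procedure for $c(b,j)$ treats each entry $(f,\xi)$ of the list of $b$ as follows.

- If $M_j$ has level $a+1$ on $f$, it lists $f$ with label 0 and stops.
- Otherwise, it lists $f$ with label $1+\xi^{(j)}$ if $\xi\notin\Lambda_j$, and skips the entry if $\xi\in\Lambda_j$.

In any case $c(b,j)\in D_{\beta_0}(U)$, so $M_j$ identifies everything listed. By Fact 1.3 the first alternative never occurs. Hence all $M_j$ have level at most $a$ on each $f\in\mathcal R_b$. Each entry is skipped for just one $j$, so Lemma 4 applies. □

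## 4.4 The Lower Bounds

*Proof of Theorem 1.3 and 1.4.*

*Idea.* We lead one and the same hypothesis of an opposing strategy into errors $m$ times, by $m$ nested diagonalizations. Our own learner for a given description is protected during one of the $m$, so it makes fewer errors. If a diagonalization gets stuck, the opponent can succeed only on functions for which the protected descriptions spend part of their counters. A $\beta$-bounded description can outlast this spending.

Let $m$ be the length of $\beta$. There is one run of the construction for each strategy $\tau_e$. It uses positive weights $w_0,\dots,w_{m-1}$.

- For part 3, take $w_0=a-(m-2)q\ge q$ and $w_1=\dots=w_{m-1}=q$.
- For part 4, where $m=1$, set $a=0$ and take $w_0=e+1$.

Put $W_j=w_0+\dots+w_{j-1}$. Then $W_m$ equals $a+q$ or $e+1$, respectively, and
$$W_m-w_j\le a\quad\text{for all }j<m. \tag{1}$$

Let $(c_k,\alpha_k)_{k\in\mathbb N}$ effectively enumerate all pairs of a description and an ordinal below $\beta$. *Request $k$* is the listing procedure that copies the list of $c_k$ as long as the labels are below $\alpha_k$ and strictly decreasing. Its *counter* is $\alpha_k$ at first, and afterwards the last label it has output.

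For a string $\rho$ and a finite set $G$ of requests, choose uniformly r.e. sets $Z(\rho,G)$ such that
$$Z(\rho,G)\text{ is cofinite}\iff\text{some request in }G\text{ lists a function extending }\rho. \tag{2}$$
This is possible because the right side is $\Sigma_3$. By a *partition* we mean an ordered partition $(G_0,\dots,G_{m-1})$ of some set $\{0,\dots,r\}$, with empty parts allowed.

*Construction of run $e$.*

The run maintains a finite tree of active *processes*. Each has a rank in $\{0,\dots,m\}$, a fixed string called its *base*, and an *output*, which starts as the base and is only ever extended. At the end of step $e$ only the root exists. It has rank $m$ and base $(e)$.

Certain positions of the output of a process will be declared its *own* positions. Every process other than the root carries a partition. If it has rank $j$ and base $\rho$, it *protects* the requests in $G_j$. Its $s$-th own position is *open* at step $t$ if $s$ enters $Z(\rho,G_j)$ within $t$ steps. The root protects no request.

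Let $\pi'$ be an active child of $\pi$, with rank $j$, base $\rho$ and current output $\eta$. An *attack* on $\pi'$ at step $t$ consists of a number $n$ with $\rho\subseteq\eta[n]$ and disjoint sets $X,Y$ of positions of $\eta$ such that:

- $X$ consists of $w_j$ own positions of $\pi'$ that lie above $n$ and are not open, and $\mathrm{card}\,Y=W_j$;
- the computations of $p=\tau_e(\eta[n])$ and of $\tau_p$ on $X\cup Y$ halt within $t$ steps;
- $\tau_p(x)<t$ for $x\in X$, and $\tau_p(y)\ne\eta(y)$ for $y\in Y$.

To carry out the attack, $\pi$ takes $\eta$, replaces the entries at $X$ by $t$, appends one further entry $t$, and makes the result its output. Only the appended position becomes a new own position of $\pi$. All descendants of $\pi$ are deactivated for good, and we say that $\pi$ has *absorbed* $\pi'$.

*Step $t$, for $t>e$.*

(a) In order of decreasing rank, each process that is still active carries out the first attack on a child available to it, if there is one.

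(b) Each active process of rank 0 appends $t$ to its output, as an own position.

(c) Each active process of positive rank that was created before step $t$ starts a child of the next lower rank. The base of the child is the parent's output followed by $t$. Children inherit their parent's partition. The root, while its output has length $r$, hands out the partitions of $\{0,\dots,r\}$ in cyclic order.

*End Construction.*

A process *generates* $f$ if its outputs grow without bound and have union $f$. Such a process has infinitely many own positions. Let $U$ be the set of all functions generated in all runs. The unions of the outputs of the individual processes are uniformly partial recursive, so $U$ is a recursive core.

**Fact 2** *If a process of rank $j\ge1$ in run $e$ generates $f$, then for infinitely many $n$ the hypothesis $\tau_e(f[n])$ is defined and has at least $W_j$ convergent errors on $f$.*

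*Proof.* Each attack by the process leaves $\eta[n]$ unchanged and makes $p$ wrong on $X\cup Y$, a set of size $w_{j-1}+W_{j-1}=W_j$. The process carries out infinitely many attacks, with increasing $n$. □

An active process *holds* a string $\delta$ if its base is a prefix of $\delta$ and $\delta$ is a prefix of its output.

**Fact 3** *At the end of any step, $\delta$ has at most one holder. If $\pi$ generates $f$ and $\delta\subseteq f$ extends the base of $\pi$, then the successive holders of $\delta$ form a chain $\pi_1,\dots,\pi_s=\pi$ in which each process is absorbed by the next.*

*Proof.* The base of an active descendant properly extends the output of its ancestor. Active processes on different branches have incompatible bases. This gives uniqueness.

Every entry newly written in step $t$ equals $t$. So $\delta$ has no holder before step $\max\delta$. Suppose it has a holder at the end of a step $t>\max\delta$. Then $\delta$ contains no entry written in that step. Hence it was held at the end of step $t-1$, either by the same process or by the child which that process absorbed in step $t$. Since $\pi$ holds $\delta$ at all late steps, backward induction gives the chain. □

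We now prove two statements.

1. $U$ is $\mathrm{BC}^a$-learnable below $\beta$.
2. From $e$ one can compute $b(e)\in D_\beta(U)$ such that $\tau_e$ does not $\mathrm{BC}^{W_m-1}$-identify $\mathcal R_{b(e)}$.

*ad 1.* For a request $k$ and a nonempty string $\delta$, define a partial recursive function $H_{k,\delta}$ extending $\delta$ as follows. On $x\ge|\delta|$, simulate run $\delta(0)$ until, at the end of some step,

- $\delta$ has a holder whose output has an entry at $x$, and
- if this holder protects $k$ and $x$ is one of its own positions, then $x$ is open.

Return that entry.

Fix $\alpha<\beta$. On a description $c$ and data $\delta$, our meta-strategy finds the first $k$ with $(c_k,\alpha_k)=(c,\alpha)$ and outputs a program for $H_{k,\delta}$. Let $c\in D_\alpha(U)$ and $f\in\mathcal R_c$, so that request $k$ lists $f$. Let $\pi$ generate $f$, and let $\delta$ be a sufficiently long initial segment of $f$.

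*$H_{k,\delta}$ is total.* The process $\pi$ eventually holds $\delta$ forever. If $\pi$ protects $k$, then by (2) almost all of its own positions become open, and the exceptions lie below $|\delta|$. So every simulation ends.

*$H_{k,\delta}$ has at most $a$ errors.* Take the chain $\pi_1,\dots,\pi_s$ from Fact 3. For $v<s$ let $X_v$ be the set overwritten when $\pi_v$ is absorbed. If the value $H_{k,\delta}(x)$ is taken from $\pi_u$ and differs from $f(x)$, then $x\in X_v$ for some $v$ with $u\le v<s$. We claim that such a $\pi_v$ does not protect $k$.

Indeed, $x$ is an own position of $\pi_v$. If $u<v$, then $x$ lies beyond the base of $\pi_{v-1}$ and within its last output, where $\pi_v$ has no own positions. So $u=v$. If $\pi_v$ protected $k$, then $x$ would have been open before the attack, contrary to $x\in X_v$. This proves the claim.

The processes $\pi_1,\dots,\pi_{s-1}$ have distinct ranks below $m$ and a common partition. The one of rank $j$ accounts for at most $w_j$ errors. By (1), it suffices to find one rank that accounts for none.

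If $s=1$ there are no errors at all. If $\pi$ is not the root, rank $m-1$ does not occur among $\pi_1,\dots,\pi_{s-1}$. Otherwise $\pi_{s-1}$ is a child of the root, with a partition of some $\{0,\dots,r\}$. For each $r$ the root absorbs at most one such child, and that child holds only finitely many strings. So $r\ge k$ when $\delta$ is long enough. Then $k\in G_j$ for some $j$, and by the claim rank $j$ accounts for no error. *qed 1.*

*ad 2.* We give a listing procedure for $b(e)$. It first asks whether the root of run $e$ generates a function. If so, it lists that function with label 0 and stops. Fact 2 then gives the assertion.

Otherwise it finds the final length $r$ of the root's output. From now on all partitions are partitions of $\{0,\dots,r\}$. Call a process *stuck* if it has positive rank, stays active forever and carries out only finitely many attacks. This is a $\Sigma_2$ property, and the root is stuck.

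For each partition $P$, choose a stuck process of least rank among those carrying $P$. If there is none, choose the root. Let the rank of the chosen process be $\mathrm{rk}(P)+1$. Its children that carry $P$ and stay active forever are the *$P$-candidates*.

There are infinitely many $P$-candidates, and their bases are pairwise incompatible. They have rank $\mathrm{rk}(P)$ and are not stuck, so each generates a function in $U$. With oracle $K'$ we can compute $\mathrm{rk}(P)$ and enumerate the $P$-candidates, together with $\tau$-numbers of their functions.

**Fact 4** *Let $P=(G_0,\dots,G_{m-1})$ and $j=\mathrm{rk}(P)$. Let a $P$-candidate with base $\rho$ generate $h$. If no request in $G_j$ lists a function extending $\rho$, then $\tau_e$ does not $\mathrm{BC}^{a'}$-identify $h$ for any $a'$.*

*Proof.* Suppose it does. There is an $n$ with $\rho\subseteq h[n]$ such that $p=\tau_e(h[n])$ computes a finite variant of $h$ and has a set $Y$ of $W_j$ convergent errors. This is trivial for $j=0$ and follows from Fact 2 otherwise.

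By (2), infinitely many own positions of the candidate never become open. Choose a set $X$ of $w_j$ of them, in the domain of $\tau_p$, above $n$ and outside $Y$. Then $(n,X,Y)$ is an attack at all late steps. So the parent carries out some attack and deactivates the candidate, a contradiction. □

The procedure now simulates the requests $0,\dots,r$. "Counter" refers to the current state of this simulation. The procedure works in phases, beginning with phase 0. In phase $j$, disjoint sets $G_0,\dots,G_{j-1}$ have been fixed, and two invariants hold:

(A) Every request $k\le r$ outside these sets has a counter below $\beta_j+\omega^{\gamma_j}$.

(B) Every partition $P$ beginning with $G_0,\dots,G_{j-1}$ has $\mathrm{rk}(P)\ge j$.

Both hold for $j=0$.

*A round in phase $j$.* Let $G$ be the set of requests $k\le r$ outside $G_0\cup\dots\cup G_{j-1}$ whose counter lies in $\Lambda_j$. Write these counters as $\beta_j+\xi_k$.

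*Case (i).* No partition $P$ beginning with $G_0,\dots,G_{j-1},G$ has $\mathrm{rk}(P)=j$.

Fix $G_j=G$ and go to phase $j+1$.

*Case (ii).* There is such a partition $P$.

Choose a $P$-candidate whose base $\rho$ is not extended by any of the finitely many functions that the simulated requests have listed so far. List its function with the label
$$\beta_j+\bigoplus_{k\in G}(\xi_k+1). \tag{3}$$
Continue the simulation until a request in $G$ lists a function extending $\rho$. Then begin a new round in phase $j$.

*End round.*

Case (i) cannot occur in phase $m-1$. By (A), the set $G$ then contains all remaining requests. So $(G_0,\dots,G_{m-2},G)$ is a partition, and by (B) its value of rk is $m-1$. In earlier phases, Case (i) establishes both invariants for the next phase. Invariant (A) persists because counters never increase.

Suppose that $\beta$ is a limit. Since $\gamma_j\ge1$, the label (3) lies in $\Lambda_j$. So labels in later phases are smaller than labels in earlier ones. Between consecutive rounds of one phase, $G$ gains no member and no counter increases. Moreover, at least one member of $G$ lowers its counter, and thereby either lowers its $\xi_k$ or leaves $G$. Hence the labels strictly decrease, and $b(e)\in D_\beta(U)$.

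It follows that there are only finitely many rounds, and the last one waits forever in Case (ii). No request in its set $G$ ever lists a function extending its string $\rho$. By Fact 4, $\tau_e$ fails on the function listed in that round.

The only non-limit case is $\beta=\omega^0=1$. Here the requests list nothing, so the first round waits forever, and we use the label 0 in place of (3). *qed 2.*

Finally, suppose that $S$ learns $D_\beta(U)$ with $a'$ anomalies, where $a'=a+q-1$ in part 3 and $a'$ is arbitrary in part 4. The recursion theorem gives an $e\ge a'$ with $\tau_e=S_{b(e)}$. In run $e$ we have $a'\le W_m-1$, which contradicts statement 2. □

## 4.5 Summary

For $m\ge2$ we have $\lfloor a/(m-1)\rfloor\ge1$ exactly when $m\le a+1$. Theorem 1 and Proposition 1 therefore give the complete lists of thresholds.

**Summary 1**

1. *The $\mathrm{BC}^a$-thresholds are exactly 1 and the limit ordinals of length at most $a+1$. Each is the threshold of a recursive core.*
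2. *In particular, the BC-thresholds are exactly the powers of $\omega$.*
3. *For $I\in\mathcal E$ the only $I$-threshold is 1.*

In the last item the value 1 is attained by the core from Theorem 1.4 with $\beta=1$. The case $\beta=\omega$ of that theorem can be stated without ordinals.

**Corollary 1** *There is a recursive core $U$ that is not $\mathrm{BC}^a$-identifiable for any $a$, although for every $k$ the set of all descriptions of subclasses of $U$ with at most $k$ elements belongs to $\mathrm{suit}_\tau(\mathrm{BC})$.*

By Proposition 2, the bound $k$ cannot be replaced by mere finiteness. By Proposition 1, no criterion in $\mathcal E$ admits such an example.

# 5 Thresholds: General Hypothesis Spaces

We finally replace $\mathrm{suit}_\tau$ by suit. Three results of [Zi01a, Theorems 3, 5 and 14] apply. All descriptions of singletons are learnable under every $I\in\mathcal E$ by a constant strategy. The set $D_*(\mathcal R)$ is not in $\mathrm{suit}(\mathrm{EX})$, but it is in $\mathrm{suit}(\mathrm{BC})$. It remains to locate the explanatory thresholds.

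**Theorem 2** *Let $I\in\mathcal E$. If $D_2(U)\in\mathrm{suit}(I)$, then $D_*(U)\in\mathrm{suit}(I)$.*

*Proof.* A finite class $V$ belongs to $I_\psi(M)$ for some $\psi$ iff all $f,g\in V$ satisfy the following conditions.

- $M$ is defined along $f$ and converges to a number $i_f$, respecting the rules for "?" and mind changes if $I=\mathrm{EX}_k$.
- If $f\ne g$, then $i_f\ne i_g$.
- If $I=\mathrm{CONS}$ and $M(f[n])=M(g[n'])$, then $f[n]$ and $g[n']$ are compatible.
- If $I=\mathrm{CONF}$ and $M(g[n])=i_f$, then $g[n]\subseteq f$.

These conditions are clearly necessary. If they hold, only finitely many hypotheses occur on $V$. Put $\psi_{i_f}=f$. Interpret each other hypothesis as the longest segment on which it occurs in the case of CONS, as the empty function in the case of CONF, and as any member of $V$ otherwise. This gives a suitable $\psi$.

For given $M,f,g$, the conditions are decidable in $K'$. Let $S$ learn $D_2(U)$ and let $b\in D_*(U)$. The procedure for $c(b)$ searches for $f,g\in\mathcal R_b$ that violate the conditions for $M=S_{c(b)}$. If it finds them, it lists them with labels 1 and 0 and stops. Since $c(b)\in D_2(U)$, the search cannot succeed. Thus $S_{c(b)}$ identifies $\mathcal R_b$ in some hypothesis space. □

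**Summary 2** *With freely chosen hypothesis spaces, the only threshold for $I\in\mathcal E$ is 2, and it is attained by $U=\mathcal R$. For $\mathrm{BC}^a$ there are no thresholds.*
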